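\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Conditions on the characteristic function for nonsingular Fisher information
and efficiency of MLE in finite mixtures of location-scale distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite location-scale mixtures, the maximum likelihood estimator (MLE) is known to be consistent under very weak constraints. Its efficiency also requires a nonsingular Fisher information matrix, which is usually assumed or checked for one family at a time.

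Let the components be generated by one density $f$ with finite location and scale information and characteristic function $\varphi$. We prove that the information matrix is nonsingular at every mixture with distinct components and positive weights in two cases: (a) $\varphi$ has a nonzero bounded holomorphic extension to a half-strip and $\varphi(t)=O(\exp(-t^{\gamma}))$ for some $\gamma>0$; (b) $f$ is symmetric and $\varphi$ has a bounded holomorphic extension to a sector, as for every scale mixture of normals. In both cases, if $f(x)=O(|x|^{-\beta})$ with $\beta>2$ and the number of components is known, the MLE with scale ratios at least $\exp(-n^{d})$, $0<d<1$, is asymptotically efficient.

For pairwise distinct scales, nonsingularity holds as soon as $\varphi$ decays faster than every $\exp(-A\log^{2}t)$, and this rate is sharp. When scales coincide, it can fail even for a positive entire density.
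\end{abstract}

\section{Introduction}

Let $f$ be a probability density on $\real$. We study the mixtures
\[
 f(x;\theta)\equiv\sum_{m=1}^{M}\alpha_{m}f(x;\mu_{m},\sigma_{m}),
 \qquad
 f(x;\mu,\sigma)\equiv\frac{1}{\sigma}f\Bigl(\frac{x-\mu}{\sigma}\Bigr),
\]
where $\theta$ collects the weights $\alpha_m$, the locations $\mu_m$ and the scales $\sigma_m$.

The likelihood of this model is unbounded. For normal components, \citet{H1985} obtained a consistent estimator by bounding the ratios $\sigma_m/\sigma_{m'}$ from below, and asked whether the bound may tend to zero. Building on \citet{TT2006}, \citet{T2006,T2009} showed that the bound $\exp(-n^{d})$, $0<d<1$, is enough. His theorem needs little more than a bounded density with polynomially decreasing tails.

That theorem gives no rate of convergence, and its limit is only a set of parameters with the same density. To attach standard errors to the estimate, one needs to know that the Fisher information matrix $I(\theta)$ is nonsingular. In the general theory this is a hypothesis \citep{RW1984}. It is equivalent to the linear independence of the $3M$ functions
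\begin{equation}
 f(\cdot\,;\mu_m,\sigma_m),\quad
 \partial_\mu f(\cdot\,;\mu_m,\sigma_m),\quad
 \partial_\sigma f(\cdot\,;\mu_m,\sigma_m)
 \qquad(1\le m\le M),
 \label{eq:scores}
\end{equation}
a property also called first-order identifiability.

Independence of the densities alone is the classical identifiability problem \citep{T1963,YS1968,HMG2006}. With derivatives included, \citet{C1995} gave general results for families with a location parameter only or a scale parameter only. When both are unknown, the property has been verified family by family. \citet{HN2015} treat a number of kernels, and \citet{NW2026} survey the subject, including mixtures whose information is singular at particular parameters. For normal components, efficiency of a penalized MLE is proved by \citet{CTZ2008}. We know of no earlier theorem giving nonsingularity at every parameter from qualitative properties of $f$.

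We prove such a theorem. Among densities with finite information, it covers every $f$ with an exponential moment and Gevrey bounds on its derivatives, and every scale mixture of normals, smooth or not. For these $f$, under Tanaka's tail condition, his estimator is asymptotically efficient at every parameter with distinct components and positive weights. We also find the sharp decay rate of the characteristic function that guarantees nonsingularity when the scales are distinct. Two counterexamples show that some hypothesis is needed. The information can be singular for a $C^\infty$ density with exponential tails, and for a positive entire density.

The main difficulty arises when several components share the smallest scale. Isolating that scale, in the manner of \citet{T1963}, leaves a differential equation for the characteristic function. Its coefficients are quasi-periodic, and it may have infinitely many singular points. We show that the growth of its holomorphic solutions is governed by a smooth \emph{odd} function on a torus. A Diophantine argument then excludes fast decay, whatever the locations are.

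Section~\ref{sec:notation} fixes the notation and quotes the earlier results that we use. Section~\ref{sec:main} states the theorems and section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} describes what remains open.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Notation}

Let $\Theta$ be the set of all $\theta$ with $\alpha_m\ge0$, $\sum_m\alpha_m=1$, $\mu_m\in\real$ and $\sigma_m>0$. Let $\Theta^{\circ}$ be the subset on which all $\alpha_m>0$ and the pairs $(\mu_m,\sigma_m)$ are distinct. Eliminating $\alpha_M$, we regard $\Theta^{\circ}$ as an open subset of $\real^{3M-1}$. Put
\[
 \varphi(t)\equiv\int e^{itx}f(x)\,\rmd x .
\]
A \emph{half-strip} is a set $\{\re z>t_0,\ |\im z|<\eta\}$ with $t_0,\eta>0$. A \emph{sector} is a set $\{z\neq0,\ |\arg z|<\eta\}$ with $\eta>0$. The letters $C,c$ denote positive constants that may change from line to line.

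\subsection{Fisher information and linear relations}

The following assumption says that one component has finite information for location and scale.

\begin{assumption}\label{as:info}
$g\equiv\sqrt f$ is locally absolutely continuous and $\int(1+x^{2})g'(x)^{2}\,\rmd x<\infty$.
\end{assumption}

For $\theta\in\Theta^\circ$, let $\dot\ell_\theta(x)\equiv\partial_\theta f(x;\theta)/f(x;\theta)$ where $f(x;\theta)>0$, and $\dot\ell_\theta(x)\equiv0$ elsewhere. Under assumption~\ref{as:info} the matrix
\[
 I(\theta)\equiv\int\dot\ell_\theta(x)\dot\ell_\theta(x)^{\top}f(x;\theta)\,\rmd x
\]
is finite.

\begin{definition}
Let $(\mu_m,\sigma_m)$ be finitely many distinct points of $\real\times(0,\infty)$, called nodes. A \emph{relation} for a function $\psi$ is an identity
\begin{equation}
 \sum_{m}e^{i\mu_mt}\bigl\{(a_m+ib_mt)\psi(\sigma_mt)+c_m\sigma_mt\,\psi'(\sigma_mt)\bigr\}=0
 \label{eq:rel}
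\end{equation}
with \emph{real} coefficients $a_m,b_m,c_m$, not all zero.
\end{definition}

\begin{lem}\label{lem:rel}
Under assumption~\ref{as:info}, $\varphi$ is $C^1$ on $\real\setminus\{0\}$. For $\theta\in\Theta^\circ$ the following are equivalent:
\begin{enumerate}
\item[(i)] $I(\theta)$ is singular;
\item[(ii)] the functions (\ref{eq:scores}) are linearly dependent in $L^1$;
\item[(iii)] $\varphi$ satisfies, for all $t>0$, a relation whose nodes are the components of $\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $f'=2gg'$, the Cauchy--Schwarz inequality gives $(1+|x|)f'\in L^1$. Hence $(xf)'\in L^1$. Its Fourier transform is continuous and equals $-t\varphi'(t)$ as a distribution, which gives the first claim. The functions (\ref{eq:scores}) have Fourier transforms
\[
 e^{i\mu_mt}\varphi(\sigma_mt),\qquad ite^{i\mu_mt}\varphi(\sigma_mt),\qquad te^{i\mu_mt}\varphi'(\sigma_mt).
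\]
A real integrable function vanishes if its transform vanishes for $t>0$. So (ii) and (iii) are equivalent.

On $\{f(x;\theta)=0\}$ we have $\partial_\theta f(x;\theta)=0$ a.e. Thus (i) says that a nontrivial combination of (\ref{eq:scores}) vanishes, with the coefficients of the $M$ densities summing to zero. This last condition is automatic, because the derivatives in (\ref{eq:scores}) have integral zero.
\end{proof}

\subsection{Preliminaries}

Let $x_1,\dots,x_n$ be a sample from $f(x;\theta_0)$, and let $P_0$ and $E_0$ denote the true distribution and expectation. Fix $r_0>0$ and $0<d<1$, put $r_n\equiv r_0\exp(-n^d)$, and define
\[
 \Theta_n^{\rm ratio}\equiv\Bigl\{\theta\in\Theta\Bigm|\min_{m,m'}\frac{\sigma_m}{\sigma_{m'}}\ge r_n\Bigr\},
 \qquad
 \Theta_n^{\rm scale}\equiv\Bigl\{\theta\in\Theta\Bigm|\min_m\sigma_m\ge r_n\Bigr\}.
\]
An MLE over one of these sets is a measurable maximizer of the likelihood there. Let $\Theta(\theta)$ be the set of parameters with the same density as $\theta$. The distance between two sets is the infimum of the distances between their points.

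\begin{thm}[\citealp{T2006,T2009,TT2006}]\label{thm:known}
Let $f$ be continuous with $f(x)\le C(1+|x|)^{-\beta}$. Suppose that $f(x;\theta_0)$ is not a mixture of fewer than $M$ components. Let $\hat\theta_n$ be the MLE over $\Theta_n^{\rm ratio}$ with $\beta>2$, or over $\Theta_n^{\rm scale}$ with $\beta>1$. Then the distance between $\Theta(\hat\theta_n)$ and $\Theta(\theta_0)$ tends to zero almost surely.
\end{thm}

The original statements also contain a measurability condition, a continuity condition and the condition $E_0|\log f(x;\theta_0)|<\infty$. All three follow from the hypotheses on $f$ above.

We also use two results from \citet[Corollary 19.35 and Theorem 5.52]{V1998}. Write $\mathbb G_nw\equiv n^{-1/2}\sum_i\{w(x_i)-E_0w\}$.
\begin{enumerate}
\item[(E1)] If a class of functions $w$ has envelope $\bar w$ and $L^2(P_0)$ bracketing numbers $N_{[\,]}(\epsilon)$, then
\[
 E_0\sup_w|\mathbb G_nw|\le C\int_0^{\|\bar w\|_{L^2(P_0)}}\sqrt{1+\log N_{[\,]}(\epsilon)}\,\rmd\epsilon .
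\]
\item[(E2)] Suppose that $w_{\theta_0}=0$, that $E_0w_\theta\le-c|\theta-\theta_0|^2$ near $\theta_0$, and that $E_0\sup_{|\theta-\theta_0|<\delta}|\mathbb G_nw_\theta|\le C\delta$ for small $\delta$. If $\hat\theta_n\to\theta_0$ in probability and $\sum_iw_{\hat\theta_n}(x_i)\ge0$ with probability tending to one, then $\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$.
\end{enumerate}

\section{Main results}
\label{sec:main}

We impose one of the following two conditions.

\begin{assumption}\label{as:strip}
For large $t$, $\varphi(t)$ agrees with a function that is bounded, holomorphic and not identically zero on a half-strip. Moreover $\varphi(t)=O(\exp(-t^{\gamma}))$ as $t\to\infty$, for some $\gamma>0$.
\end{assumption}

\begin{assumption}\label{as:sector}
$f(-x)=f(x)$, and $\varphi$ extends from $(0,\infty)$ to a bounded holomorphic function on a sector.
\end{assumption}

Assumption~\ref{as:strip} holds if $\int e^{\eta|x|}f(x)\,\rmd x<\infty$ for some $\eta>0$ and $f$ satisfies the Gevrey bounds $\|f^{(k)}\|_{1}\le C^{k+1}(k!)^{s}$ for some $s$ and all $k$. Indeed $\varphi$ is then bounded and holomorphic in a strip, and $|\varphi(t)|\le\inf_k t^{-k}\|f^{(k)}\|_1\le C\exp(-ct^{1/s})$. Examples are the normal, logistic, Gumbel, skew-normal and inverse Gaussian densities, and the bump proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. The explicit form of $\varphi$ shows that assumption~\ref{as:strip} also holds for all stable densities.

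Assumption~\ref{as:sector} holds for every scale mixture of normals, because $\int e^{-vz^2/2}\,\nu(\rmd v)$ is bounded and holomorphic for $|\arg z|<\pi/4$. This includes the Student, Laplace and symmetric variance gamma densities. By rotating the contour of integration, it also holds for every density proportional to $\exp(-|x|^p)$. In all these examples any shape parameter is fixed.

\begin{thm}\label{thm:main}
Suppose that assumption~\ref{as:info} holds, together with assumption~\ref{as:strip} or assumption~\ref{as:sector}. Then $I(\theta)$ is nonsingular for every $M$ and every $\theta\in\Theta^\circ$.
\end{thm}

The statistical consequence needs no further derivatives, and $f$ need not be positive.

\begin{thm}\label{thm:eff}
Suppose that the hypotheses of theorem~\ref{thm:main} hold, that $f(x)\le C(1+|x|)^{-\beta}$, and that $\theta_0\in\Theta^\circ$. Let $\hat\theta_n$ be the MLE over $\Theta_n^{\rm ratio}$ with $\beta>2$, or over $\Theta_n^{\rm scale}$ with $\beta>1$. Label its components so that it is closest to $\theta_0$. Then $\hat\theta_n\to\theta_0$ almost surely, and
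\[
 \sqrt n(\hat\theta_n-\theta_0)=I(\theta_0)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\dot\ell_{\theta_0}(x_i)+o_P(1)
 \ \xrightarrow{d}\ N\bigl(0,I(\theta_0)^{-1}\bigr).
\]
\end{thm}

When no two scales are equal, nonsingularity needs no holomorphic extension.

\begin{thm}\label{thm:distinct}
Suppose that assumption~\ref{as:info} holds and that $\varphi(t)=O(\exp(-A\log^2t))$ as $t\to\infty$ for every $A>0$. Then $I(\theta)$ is nonsingular at every $\theta\in\Theta^\circ$ whose scale parameters are pairwise distinct.
\end{thm}

The last theorem shows the limits of these results.

\begin{thm}\label{thm:counter}
There are densities satisfying assumption~\ref{as:info} with the following properties.
\begin{enumerate}
\item[(i)] For any given $A>0$: $f$ is $C^\infty$ and decays exponentially; $\varphi$ is bounded and holomorphic both in a strip around $\real$ and in a sector; $|\varphi(t)|\le\exp(-A\log^2t)$ for $t\ge1$; and $I(\theta)$ is singular at some $\theta\in\Theta^\circ$ with $M=2$ and $\sigma_1\ne\sigma_2$.
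\item[(ii)] For any given $\beta>1$: $f$ is symmetric and entire; $c\le(1+|x|)^{\beta}f(x)\le C$ on $\real$; $\varphi$ has compact support; and $I(\theta)$ is singular at some $\theta\in\Theta^\circ$ with $M=4$.
\end{enumerate}
\end{thm}

By (i), the rate in theorem~\ref{thm:distinct} is sharp. Part (i) also shows that we cannot delete the decay condition from assumption~\ref{as:strip} or the symmetry from assumption~\ref{as:sector}. By (ii), we cannot delete the extension condition from either assumption, or the distinctness of the scales from theorem~\ref{thm:distinct}.

\begin{remark}\rm
\citet{T2006} allows the components to come from different families, and theorem~\ref{thm:main} is false in that generality. Let $f_1(x)=1/\{\pi(1+x^2)\}$ and $f_2(x)=2/\{\pi(1+x^2)^2\}$, a Cauchy and a rescaled $t_3$ density. Both satisfy all three assumptions, but $\partial_\sigma f_1(x;0,1)=f_1(x)-f_2(x)$. The theorem also has no analogue for second derivatives, since the normal family satisfies the heat equation.
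\end{remark}

\section{Proofs}
\label{sec:proofs}

We prove theorem~\ref{thm:main} under assumption~\ref{as:strip} in subsection~\ref{sec:strip}, and reduce the symmetric case to it in subsection~\ref{sec:sector}. The other three subsections treat theorems~\ref{thm:eff}, \ref{thm:distinct} and \ref{thm:counter}.

Given a relation, we may delete the nodes whose three coefficients vanish and replace $t$ by $t/\min_m\sigma_m$. After renumbering, there are $N\ge1$ and $\lambda>1$ with
\begin{equation}
 \sigma_1=\dots=\sigma_N=1,\qquad \sigma_m\ge\lambda^2\quad(m>N).
 \label{eq:norm}
\end{equation}
The numbers $\mu_1,\dots,\mu_N$ are distinct. There may be no index $m>N$.

\subsection{Proof of theorem~\ref{thm:main} under assumption~\ref{as:strip}}
\label{sec:strip}

By lemma~\ref{lem:rel} it is enough to prove the following statement.

\begin{prop}\label{prop:core}
Let $\psi$ be bounded and holomorphic on a half-strip, with $\psi(t)=O(\exp(-t^\gamma))$ for some $\gamma>0$. If $\psi$ satisfies a relation for all large $t$, then $\psi$ is identically zero.
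\end{prop}

The reality of the coefficients is essential here. The function $e^{-t}$ satisfies (\ref{eq:rel}) with one node and an imaginary $b_1$.

Suppose that $\psi$ is not identically zero. We may assume (\ref{eq:norm}), $\gamma\le1$, and $|\psi|\le1$ on the half-strip $\{\re z>t_0,\ |\im z|<\eta\}$. Put
\[
 \bar\psi(t)\equiv\sup_{s\ge t}|\psi(s)|\in(0,1],\qquad
 \epsilon\equiv\gamma/3,\qquad \kappa\equiv\lambda^{-\epsilon}\in(0,1),\qquad \Lambda\equiv\max_m\sigma_m .
\]

\subsubsection{Step 1: Isolating the smallest scale}

Let
\[
 P(z)\equiv\sum_{m\le N}a_me^{i\mu_mz},\qquad
 Q(z)\equiv\sum_{m\le N}b_me^{i\mu_mz},\qquad
 R(z)\equiv\sum_{m\le N}c_me^{i\mu_mz}.
\]
They are not all identically zero. Divide (\ref{eq:rel}) by $t$ and continue it analytically. For $\re z>t_0$ and $|\im z|<\eta/\Lambda$ we get
\begin{equation}
 R(z)\psi'(z)+\{iQ(z)+P(z)/z\}\psi(z)=F(z),
 \label{eq:ode}
\end{equation}
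where
\[
 F(z)\equiv-\sum_{m>N}e^{i\mu_mz}\{(a_m/z+ib_m)\psi(\sigma_mz)+c_m\sigma_m\psi'(\sigma_mz)\}.
\]

\begin{lem}\label{lem:forcing}
There is $\rho\in(0,\eta/(3\Lambda))$ such that $|F(s+w)|\le C\bar\psi(\lambda s)^{\kappa}$ for all large $s$ and all complex $w$ with $|w|\le3\rho$.
\end{lem}

\begin{proof}
Consider the rectangle $[x-1,x+1]\times[0,\eta/2]$. The harmonic measure of its lower side at $x+iy$ does not depend on $x$, and tends to one as $y\downarrow0$. Apply the two-constants theorem to this rectangle and to its mirror image. We obtain $0<\eta_1<\min(1,\eta/2)$ with
\[
 |\psi(z)|\le\bar\psi(\re z-1)^{\kappa}\qquad(|\im z|\le\eta_1,\ \re z\ge t_0+2).
\]
For $m>N$ and large $s$ we have $\sigma_ms-2\ge\lambda s$. Hence $|\psi|\le\bar\psi(\lambda s)^\kappa$ on the disc $|z-\sigma_ms|\le\eta_1$. Cauchy's estimate bounds $|\psi'|$ by $C\bar\psi(\lambda s)^\kappa$ on the concentric disc of half the radius. Take $\rho=\eta_1/(6\Lambda)$.
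\end{proof}

\subsubsection{Step 2: An odd function that governs the local growth}

Let $\torus^N\equiv(\real/2\pi\mathbb Z)^N$ and $\mu\equiv(\mu_1,\dots,\mu_N)$. For $\omega\in\torus^N$ put
\[
 R_\omega(w)\equiv\sum_{m\le N}c_me^{i\omega_m}e^{i\mu_mw},
\]
and define $P_\omega$ and $Q_\omega$ likewise. Then $R(s+w)=R_{s\mu}(w)$. If $R$ is not identically zero, no $R_\omega$ is identically zero.

Let $\Delta\equiv\{|w|\le3\rho\}$ and let $\|\cdot\|$ be the supremum norm on $\Delta$. Define
\[
 q(u)\equiv\int_{-\rho}^{\rho}|u(s)|^2\,\rmd s,\qquad \dot q(u)\equiv|u(\rho)|^2-|u(-\rho)|^2 .
\]

\begin{lem}\label{lem:local}
Suppose that $R$ is not identically zero. There are constants $C,\delta_0>0$ and a real function $G\in C^\infty(\torus^N)$ with $G(-\omega)=-G(\omega)$ such that the following holds. Let $\omega\in\torus^N$, and let $u,p,v$ be holomorphic near $\Delta$ with $\|p\|\le1$ and
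\begin{equation}
 R_\omega u'+(iQ_\omega+p)u=v .
 \label{eq:local}
\end{equation}
\begin{enumerate}
\item[(i)] We have $|u(0)|\le C\{q(u)^{1/2}+\|v\|\}$.
\item[(ii)] If $\|p\|\le\delta$ and $\|v\|\le\delta q(u)^{1/2}$ with $\delta\le\delta_0$, then
$|\dot q(u)-G(\omega)q(u)|\le C\delta q(u)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\omega_0$. The function $R_{\omega_0}$ has finitely many zeros in $\Delta$. Avoiding them, choose a closed interval $J\subset[-\rho,\rho]$ of positive length, a circle $\Gamma=\{|w|=\rho_1\}$ with $2\rho<\rho_1<3\rho$, and a polygonal arc in $\Delta$ from $J$ to $\Gamma$. For $\omega$ in a neighbourhood $U$ of $\omega_0$ we have $|R_\omega|\ge c$ on these three sets.

At some point of $J$ we have $|u|^2\le q(u)/|J|$. Starting there, apply Gronwall's inequality to (\ref{eq:local}) along $J$, the arc and $\Gamma$. This gives
\begin{equation}
 \max_\Gamma|u|\le C_1\{q(u)^{1/2}+\|v\|\}\qquad(\omega\in U).
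 \label{eq:circle}
\end{equation}
The maximum principle gives (i) on $U$.

For (ii), we may assume $q(u)=1$ and $\delta\le1$. For $0\le\tau\le2\pi$ and $\zeta\in[-\rho,\rho]$ define
\[
 Y_\omega(\tau)\equiv\exp\Bigl(-\int_{\rho_1}^{\rho_1e^{i\tau}}\frac{iQ_\omega(w)}{R_\omega(w)}\,\rmd w\Bigr),
 \qquad
 \Psi_\omega(\zeta)\equiv\frac1{2\pi}\int_0^{2\pi}\frac{Y_\omega(\tau)\,\rho_1e^{i\tau}}{\rho_1e^{i\tau}-\zeta}\,\rmd\tau ,
\]
where the first integral runs along $\Gamma$. We do not need $Y_\omega(2\pi)=Y_\omega(0)$. The function $\Psi_\omega(\zeta)$ is bounded and smooth in $(\omega,\zeta)$, and does not depend on $u$, $p$ or $v$.

By (\ref{eq:circle}), $u'+(iQ_\omega/R_\omega)u=O(\delta)$ on $\Gamma$. Hence $u(\rho_1e^{i\tau})=u(\rho_1)Y_\omega(\tau)+O(\delta)$. Cauchy's formula gives $u=u(\rho_1)\Psi_\omega+O(\delta)$ uniformly on $[-\rho,\rho]$. Therefore
\[
 1=|u(\rho_1)|^2q(\Psi_\omega)+O(\delta),\qquad
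 \dot q(u)=|u(\rho_1)|^2\dot q(\Psi_\omega)+O(\delta).
\]
Since $|u(\rho_1)|\le2C_1$, the first equation forces $q(\Psi_\omega)\ge1/(8C_1^2)$ when $\delta$ is small. Choose $\chi\in C^\infty(\real)$ with $\chi(y)=1/y$ for $y\ge1/(8C_1^2)$, and put
\[
 G_U(\omega)\equiv\dot q(\Psi_\omega)\,\chi(q(\Psi_\omega)).
\]
This function is smooth and bounded on $U$, and $\dot q(u)=G_U(\omega)+O(\delta)$.

Cover $\torus^N$ by finitely many such sets $U$ and combine the $G_U$ by a smooth partition of unity. This proves (i), and proves (ii) with some $G_0\in C^\infty(\torus^N)$.

It remains to make $G_0$ odd. Put $u^*(w)\equiv\overline{u(-\bar w)}$. Because $b_m$ and $c_m$ are real, $Q_\omega^*=Q_{-\omega}$ and $R_\omega^*=R_{-\omega}$. Also $(u^*)'=-(u')^*$. So (\ref{eq:local}) implies
\[
 R_{-\omega}(u^*)'+(iQ_{-\omega}-p^*)u^*=-v^* .
\]
We have $q(u^*)=q(u)$ and $\dot q(u^*)=-\dot q(u)$. Applying (ii) to $u^*$ shows that (ii) also holds for $u$ with $-G_0(-\omega)$ in place of $G_0(\omega)$. Take $G(\omega)=\{G_0(\omega)-G_0(-\omega)\}/2$.
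\end{proof}

If $R$ is identically zero, we set $G=0$.

\subsubsection{Step 3: Bounding the integral of the odd function}

Define
\[
 H(T)\equiv\sup_{0\le t\le T}\Bigl|\int_0^tG(s\mu)\,\rmd s\Bigr| .
\]
Recurrence of such integrals was studied by \citet{K1997} for odd integrands and by \citet{M1998} for smooth ones. We need a bound on the running maximum, with no arithmetic condition on $\mu$.

\begin{lem}\label{lem:gap}
There is a constant $C$ such that $H(T)\le CT^{\epsilon}$ for an unbounded set of $T$.
\end{lem}

\begin{proof}
Let $B\equiv(N+3)/\epsilon$. For $X>N\cdot N!$ put $T_l\equiv X^{B^l}$, $l=0,\dots,N$. We claim that for at least one $T\in\{T_0,\dots,T_N\}$,
\begin{equation}
 |k\cdot\mu|\notin[T^{-2},T^{-\epsilon}]\qquad\text{for all }k\in\mathbb Z^N\text{ with }|k|_\infty\le X .
 \label{eq:gap}
\end{equation}
Otherwise choose a violating vector $k_l$ for each $T_l$. These $N+1$ vectors are linearly dependent. By Cramer's rule, $\sum_ln_lk_l=0$ for integers $n_l$, not all zero, with $|n_l|\le N!\,X^N$. Let $l$ be the first index with $n_l\ne0$. Then $l<N$ because $k_N\neq0$, and
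\[
 T_l^{-2}\le|k_l\cdot\mu|\le N\cdot N!\,X^NT_{l+1}^{-\epsilon}\le N\cdot N!\,T_l^{-3}.
\]
This contradicts $T_l\ge X$, and proves the claim.

Since $G$ is smooth and odd, $G(\omega)=\sum_kG_k\sin(k\cdot\omega)$ with rapidly decreasing coefficients. For $0\le t\le T$,
\[
 \Bigl|\int_0^t\sin(\nu s)\,\rmd s\Bigr|\le\min\{T,\ 2/|\nu|,\ |\nu|T^2\}.
\]
Take $T$ as in (\ref{eq:gap}). For $|k|_\infty\le X$ and $\nu=k\cdot\mu$, this minimum is at most $2T^\epsilon$. The remaining terms contribute at most $T\sum_{|k|_\infty>X}|G_k|$, which is bounded because $T\le X^{B^N}$. Let $X\to\infty$.
\end{proof}

\subsubsection{Step 4: Comparing the decay at $t$ and at $\lambda t$}

\begin{lem}\label{lem:rec}
For all large $t$, $\ \bar\psi(t)\le Ct\,e^{H(\lambda^2t)}\,\bar\psi(\lambda t)^{\kappa}$.
\end{lem}

\begin{proof}
Put $y\equiv\bar\psi(\lambda t)^\kappa$. For $s\ge\lambda t$ we have $|\psi(s)|\le y$, so only $s\in[t,\lambda t]$ needs attention. By lemma~\ref{lem:forcing}, $\|F(s+\cdot)\|\le Cy$ for all $s\ge t$.

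First let $R$ be identically zero. If $Q$ is not, compactness of $\torus^N$ gives $c>0$ such that, for every $\omega$, $|Q_\omega|\ge c$ on some circle in $\Delta$ centred at $0$. If $Q$ is identically zero, the same holds for $P_\omega$. In either case $|iQ(z)+P(z)/z|\ge c/s$ on a circle around $s$, for large $s$. Then (\ref{eq:ode}) and the maximum principle give $|\psi(s)|\le Csy$, as required.

Now suppose that $R$ is not identically zero. We apply lemma~\ref{lem:local} with
\[
 \omega=s\mu,\qquad u(w)=\psi(s+w),\qquad p(w)=\frac{P(s+w)}{s+w},\qquad v(w)=F(s+w).
\]
Put $V(s)\equiv\int_{s-\rho}^{s+\rho}|\psi|^2$. Then $q(u)=V(s)$ and $\dot q(u)=V'(s)$. Whenever $s\ge t$ and $V(s)\ge(ty)^2$, part (ii) applies with $\delta=C/t$ and gives
\begin{equation}
 |(\log V)'(s)-G(s\mu)|\le C/t .
 \label{eq:logV}
\end{equation}

Let $t_1\equiv\lambda t+\rho$. For large $t$ we have $t_1\le\lambda^2t$ and $V(t_1)\le2\rho y^2<(ty)^2$. If $s\in[t,t_1]$ and $V(s)>(ty)^2$, let $s'\le t_1$ be the first point after $s$ with $V(s')=(ty)^2$. Integrating (\ref{eq:logV}) over $[s,s']$ gives
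\[
 V(s)\le C(ty)^2e^{2H(\lambda^2t)} .
\]
This bound therefore holds on all of $[t,t_1]$. Part (i) turns it into the required bound for $|\psi(s)|$.
\end{proof}

Put $L(t)\equiv-\log\bar\psi(t)\ge0$. Lemma~\ref{lem:rec} says that, for $t$ at least some $t_*$,
\[
 L(\lambda t)\le\lambda^{\epsilon}\{L(t)+H(\lambda^2t)+\log(Ct)\}.
\]
With $s_k\equiv\lambda^kt_*$, induction and the monotonicity of $H$ give
\[
 L(s_k)\le\lambda^{\epsilon k}\bigl[L(t_*)+k\{H(\lambda s_k)+\log(Cs_k)\}\bigr].
\]
Take a large $T$ from lemma~\ref{lem:gap}, and the largest $k$ with $\lambda s_k\le T$. Then $L(s_k)\le CT^{2\epsilon}\log T$. But $s_k>T/\lambda^2$, so the decay of $\psi$ gives $L(s_k)\ge cT^{3\epsilon}-C$. This is a contradiction for large $T$, and proposition~\ref{prop:core} follows.
\qed

\subsection{Proof of theorem~\ref{thm:main} under assumption~\ref{as:sector}}
\label{sec:sector}

Suppose that $\varphi$ satisfies a relation. It may decay slowly, so proposition~\ref{prop:core} does not apply to it. We construct an exponentially small function that satisfies the same relation.

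Let $D\equiv z\,\rmd/\rmd z$ and $S_\sigma u(z)\equiv u(\sigma z)$. Let $\mathcal A$ be the set of operators $\sum_j(a_j+c_jD)S_{\sigma_j}$ with real coefficients and distinct $\sigma_j$. Any two of them commute. Grouping the nodes by their distinct locations $\nu_1,\dots,\nu_K$, we write the relation as
\begin{equation}
 \sum_{k=1}^Ke^{i\nu_kz}u_k(z)=0,\qquad u_k\equiv A_k\varphi+izB_k\varphi,
 \label{eq:grouped}
\end{equation}
where $A_k,B_k\in\mathcal A$ are not all zero. By Cauchy's estimate, $A_k\varphi$ and $B_k\varphi$ are bounded on a smaller sector.

Let $\mathcal E$ be the space of functions that are holomorphic and $O(e^{-c|z|})$, for some $c>0$, on the part of some sector outside some disc. Two such functions are identified if they agree for large real $z$. The operators in $\mathcal A$ map $\mathcal E$ into itself.

\subsubsection{Step 1: Separating the locations}

\begin{lem}\label{lem:sep}
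All the functions $A_k\varphi$ and $B_k\varphi$ belong to $\mathcal E$.
\end{lem}

\begin{proof}
We use a Cauchy kernel with a Gaussian factor, a device familiar from sampling theory. For fixed real $\xi\ne0$ and $t\to\infty$,
\begin{equation}
 \mathrm{p.v.}\int_{-t/2}^{t/2}e^{i\xi\zeta-\zeta^2/t}\,u_k(t+\zeta)\,\frac{\rmd\zeta}{\zeta}
 =i\pi\sgn(\xi)u_k(t)+O(e^{-ct}).
 \label{eq:pv}
\end{equation}
To see this, close the contour by a rectangle of height $ht$, above the real axis if $\xi>0$ and below it if $\xi<0$. Take $h<\min(|\xi|,1/2)$ so small that $t+\zeta$ stays in the sector. The exponential factor has modulus at most $e^{-h(|\xi|-h)t}$ on the far side and at most $e^{-(1/4-h^2)t}$ on the vertical sides, while $u_k=O(t)$. The half residue at $0$ is the main term.

Put $z=t+\zeta$ in (\ref{eq:grouped}), multiply by $e^{-i\nu\zeta-\zeta^2/t}/\zeta$ with real $\nu\notin\{\nu_1,\dots,\nu_K\}$, and integrate. By (\ref{eq:pv}),
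\[
 \sum_k\sgn(\nu_k-\nu)e^{i\nu_kt}u_k(t)=O(e^{-ct}).
\]
Choose $\nu$ just below and just above $\nu_k$ and subtract. This gives $u_k(t)=O(e^{-ct})$.

Since $f$ is symmetric, $\varphi$ is real on $(0,\infty)$. So $A_k\varphi(t)$ and $tB_k\varphi(t)$ are the real and imaginary parts of $u_k(t)$, and both are $O(e^{-ct})$. Finally, apply the two-constants theorem on the upper and lower half-discs with centre $t$ and radius $ht$. It gives an exponentially small bound on $|z-t|\le ht/2$, and hence on a smaller sector.
\end{proof}

\subsubsection{Step 2: Inverting the scale operators}

\begin{lem}\label{lem:inv}
Every nonzero $A\in\mathcal A$ is a bijection of $\mathcal E$.
\end{lem}

\begin{proof}
Each $S_\sigma$ is a bijection of $\mathcal E$. So we may assume $A=A'+A''$, where $A'=a_0+c_0D\neq0$ and all scales in $A''$ are at least some $\lambda>1$. If $c_0=0$, put $J\equiv1/a_0$. Otherwise put
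\[
 Jv(z)\equiv-\frac1{c_0}\int_1^\infty s^{a_0/c_0-1}v(sz)\,\rmd s .
\]
Then $J$ inverts $A'$ on $\mathcal E$ and commutes with $\mathcal A$. If $|v(z)|\le e^{-h|z|}$ on the part of a sector where $|z|>r$, and $hr\ge1$, then $|Jv(z)|\le Ce^{-h|z|}$ there, with $C$ independent of $h$.

Let $v\in\mathcal E$. Cauchy's estimate in the variable $\log z$ gives $|D^lv(z)|\le C^{l+1}l!\,e^{-h|z|}$ for all $l$, on one such region and for some $h$ with $hr\geq1$. Now $(A'')^nv$ is a combination of functions $(D^lv)(\sigma z)$ with $l\le n$ and $\sigma\ge\lambda^n$, and the moduli of its coefficients sum to at most $C^n$. Hence, on that region,
\[
 |(JA'')^nv(z)|\le C^{n+1}n!\,\exp(-h\lambda^n|z|).
\]
So $\sum_{n\ge0}J(-JA'')^nv$ converges to an element of $\mathcal E$, and $A$ maps it to $v$. If $Av=0$, then $v=(-JA'')^nv\to0$, so $v=0$.
\end{proof}

\subsubsection{Step 3: Reduction to proposition~\ref{prop:core}}

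Choose a nonzero operator $A$ among the $A_k$ and $B_k$. By lemmas~\ref{lem:sep} and \ref{lem:inv} there is $\psi\in\mathcal E$ with $A\psi=A\varphi$. Let $B$ be any of the $A_k$ and $B_k$. Then $B\varphi-B\psi\in\mathcal E$, and
\[
 A(B\varphi-B\psi)=B(A\varphi-A\psi)=0 .
\]
Lemma~\ref{lem:inv} gives $B\psi=B\varphi$. Thus $\psi$ satisfies (\ref{eq:grouped}) in place of $\varphi$, and $\psi=0$ by proposition~\ref{prop:core}.

It follows that $A\varphi(t)=0$ for large $t$, and by analyticity for all $t>0$. Write $A=\sum_j(a_j+c_jD)S_{\sigma_j}$. As in lemma~\ref{lem:rel},
\[
 \sum_j\{a_jf(x;0,\sigma_j)+c_j\sigma_j\partial_\sigma f(x;0,\sigma_j)\}=0\quad\text{a.e.}
\]
The map $\sigma\mapsto f(\cdot\,;0,\sigma)$ is differentiable in $L^1$, because $(xf)'\in L^1$. Integrating against $|x|^{is}$ therefore gives
\[
 \sum_j(a_j+isc_j)\sigma_j^{is}\int|x|^{is}f(x)\,\rmd x=0\qquad(s\in\real).
\]
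The integral is nonzero for small $s$. Since the $\sigma_j$ are distinct, all $a_j$ and $c_j$ vanish. This contradicts $A\ne0$ and finishes the proof of theorem~\ref{thm:main}.
\qed

\subsection{Proof of theorem~\ref{thm:eff}}

\subsubsection{Step 1: Convergence of the parameters}

By theorem~\ref{thm:main} and lemma~\ref{lem:rel}, any finitely many distinct components are linearly independent. So for $\theta\in\Theta^\circ$ the density $f(x;\theta)$ is not a mixture of fewer components, and $\Theta(\theta)$ consists of the relabellings of $\theta$.

Theorem~\ref{thm:known} now gives, almost surely, points $\theta_n'\in\Theta(\hat\theta_n)$ with $\theta'_n\to\theta_0$. For large $n$ we have $\theta_n'\in\Theta^\circ$, so $\hat\theta_n$ is a relabelling of $\theta_n'$. Thus $\hat\theta_n\to\theta_0$ almost surely. A small ball $U$ around $\theta_0$ lies in the constraint set for large $n$, so $\hat\theta_n$ eventually maximizes the likelihood over $U$.

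\subsubsection{Step 2: A Lipschitz bound for the root density}

Put $\xi_\theta\equiv\sqrt{f(\cdot\,;\theta)}$, and abbreviate $\xi_0\equiv\xi_{\theta_0}$, $\dot\ell\equiv\dot\ell_{\theta_0}$ and $I\equiv I(\theta_0)$. We claim that, for $U$ small, there are functions $K_\theta$ with $\sup_{\theta\in U}\|K_\theta\|_{L^2(\real)}<\infty$ and
\begin{equation}
 |\xi_{\theta'}(x)-\xi_\theta(x)|\le|\theta'-\theta|\,K_\theta(x)\qquad(\theta,\theta'\in U).
 \label{eq:lip}
\end{equation}

Let $k(v)\equiv(1+|v|)|g'(v)|$, and let $k^*$ be its uncentred Hardy--Littlewood maximal function. By assumption~\ref{as:info} and the maximal theorem, $k^*\in L^2(\real)$. Put $y_m=(x-\mu_m)/\sigma_m$ and define $y'_m$ from $\theta'$ in the same way. For small $U$,
\[
 |y_m'-y_m|\le C|\theta'-\theta|(1+|y_m|)\le(1+|y_m|)/2 .
\]
Therefore
\[
 |g(y_m')-g(y_m)|\le\frac{2}{1+|y_m|}\Bigl|\int_{y_m}^{y_m'}k(v)\,\rmd v\Bigr|\le C|\theta'-\theta|\,k^*(y_m).
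\]
Now $\xi_\theta(x)$ is the Euclidean norm of the vector with entries $\sqrt{\alpha_m/\sigma_m}\,g(y_m)$. So (\ref{eq:lip}) holds with $K_\theta(x)=C\sum_m\{g(y_m)+k^*(y_m)\}$.

For almost every $x$, the map $\theta\mapsto\xi_\theta(x)$ is differentiable at $\theta_0$ with gradient $\frac12\dot\ell(x)\xi_0(x)$. This includes points with $\xi_0(x)=0$, because $g'=0$ at every zero of $g$ where $g'$ exists. By (\ref{eq:lip}) and dominated convergence,
\begin{equation}
 \|\xi_{\theta_0+h}-\xi_0\|_{L^2(\real)}^2=\tfrac14h^\top Ih+o(|h|^2).
 \label{eq:dqm}
\end{equation}

\subsubsection{Step 3: Expanding the likelihood function}

Put $w_\theta\equiv\xi_\theta/\xi_0-1$, which is defined $P_0$-a.e. Since $I$ is nonsingular, (\ref{eq:dqm}) gives
\[
 E_0w_\theta=-\tfrac12\|\xi_\theta-\xi_0\|^2_{L^2(\real)}\le-c|\theta-\theta_0|^2
\]
near $\theta_0$. By (\ref{eq:lip}), the class $\{w_\theta:|\theta-\theta_0|<\delta\}$ has envelope $\delta K_{\theta_0}/\xi_0$, of $L^2(P_0)$ norm at most $C\delta$. Its bracketing numbers satisfy $N_{[\,]}(\epsilon)\le(1+C\delta/\epsilon)^{3M-1}$. So (E1) gives the maximal inequality required in (E2). For large $n$,
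\[
 0\le\sum_i\log\{1+w_{\hat\theta_n}(x_i)\}\le\sum_iw_{\hat\theta_n}(x_i).
\]
By (E2), $\hat h_n\equiv\sqrt n(\hat\theta_n-\theta_0)$ is $O_P(1)$.

Fix $B>0$. For $|h|\le B$ write $w_{n,h}\equiv w_{\theta_0+h/\sqrt n}$ and $e_{n,h}\equiv\sqrt n\,w_{n,h}-\frac12h^\top\dot\ell$. Pointwise differentiability and (\ref{eq:lip}) show that $\sup_{|h|\le B}|e_{n,h}|\to0$ in $L^2(P_0)$. The bracketing numbers of $\{e_{n,h}:|h|\le B\}$ are at most $(1+C/\epsilon)^{3M-1}$, uniformly in $n$. By (E1), $\sup_{|h|\le B}|\mathbb G_ne_{n,h}|=o_P(1)$.

We have $E_0\dot\ell=0$. Put $Z_n\equiv n^{-1/2}\sum_i\dot\ell(x_i)$. The preceding bounds and (\ref{eq:dqm}) give, uniformly in $|h|\le B$,
\[
 \sum_iw_{n,h}(x_i)=\tfrac12h^\top Z_n-\tfrac18h^\top Ih+o_P(1),\qquad
 \sum_iw_{n,h}(x_i)^2=\tfrac14h^\top Ih+o_P(1).
\]
Also $\max_i\sup_{|h|\le B}|w_{n,h}(x_i)|=o_P(1)$, because $K_{\theta_0}/\xi_0\in L^2(P_0)$. Since $2\log(1+w)=2w-w^2+O(|w|^3)$, we obtain, uniformly in $|h|\le B$,
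\[
 \sum_i\log\frac{f(x_i;\theta_0+h/\sqrt n)}{f(x_i;\theta_0)}=h^\top Z_n-\tfrac12h^\top Ih+o_P(1).
\]
Both $\hat h_n$ and $h_n\equiv I^{-1}Z_n$ are $O_P(1)$. With probability tending to one, the left side is at least as large at $\hat h_n$ as at $h_n$. Hence $(\hat h_n-h_n)^\top I(\hat h_n-h_n)=o_P(1)$. The central limit theorem for $Z_n$ finishes the proof.
\qed

\subsection{Proof of theorem~\ref{thm:distinct}}

We iterate the relation towards high frequencies. This idea is used for relations without derivatives by \citet{DX2008} and \citet{B2019}. The rate $\exp(-A\log^2t)$ is familiar from the pantograph equation \citep{KM1971}.

Suppose that $\varphi$ satisfies a relation with distinct scales. Then $N=1$ in (\ref{eq:norm}), and after multiplying by $e^{-i\mu_1t}$ we may assume $\mu_1=0$. Choose $\tau\in(0,1)$ with $\re\varphi>0$ on $[\tau,2\tau]$, and put $K_p\equiv\sup_{t\ge\tau}t^p|\varphi(t)|>0$. Since $p\log t-A\log^2t\le p^2/(4A)$, the hypothesis gives
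\begin{equation}
 K_p\le\exp\{o(p^2)\}\qquad(p\to\infty).
 \label{eq:Kp}
\end{equation}

\medskip\noindent\emph{Case $c_1\ne0$.}
Put $a\equiv a_1/c_1$. Divide (\ref{eq:rel}) by $c_1t$ and multiply by the integrating factor $t^{a}e^{ib_1t/c_1}$. Integrate from $t$ to $\infty$, treating the terms $\varphi'(\sigma_ms)$ with $m>1$ by parts. For $t\ge\tau$ and $p\ge|a|+2$ we obtain
\[
 |\varphi(t)|\le C\sum_{m>1}\Bigl\{|\varphi(\sigma_mt)|+\int_t^\infty(s/t)^{a}|\varphi(\sigma_ms)|\,\rmd s\Bigr\}
 \le C\lambda^{-p}K_p\,t^{1-p},
\]
with $C$ independent of $p$. Thus $K_{p-1}\le C\lambda^{-p}K_p$. Iterating gives $\log K_p\ge\frac12p^2\log\lambda-O(p)$, which contradicts (\ref{eq:Kp}).

\medskip\noindent\emph{Case $c_1=0$.}
Dividing by $a_1+ib_1t$ gives
\[
 \varphi(t)=\sum_{m>1}\Bigl\{U_m(t)\varphi(\sigma_mt)+V_m(t)\frac{\rmd}{\rmd t}\varphi(\sigma_mt)\Bigr\},
\]
where $U_m$ and $V_m$ are holomorphic and $O(|z|)$ within distance $\tau/2$ of $[\tau,\infty)$. For a smooth $\chi$ with compact support in $[\tau,\infty)$, it follows that $\int\varphi\chi=\int\varphi\,\mathcal T\chi$, where
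\[
 \mathcal T\chi(t)\equiv\sum_{m>1}\sigma_m^{-1}\{U_m\chi-(V_m\chi)'\}(t/\sigma_m).
\]
Take $\chi(t)=\exp[-1/\{(t-\tau)(2\tau-t)\}]$ on $(\tau,2\tau)$ and zero elsewhere. It satisfies the standard bounds $|\chi^{(l)}|\le C^{l+1}(l!)^2$. With Cauchy's estimate, we get a constant $C_0\geq1$ such that for all $n\geq1$, $l\le n$ and $t\ge\tau$,
\[
 |\chi^{(l)}(t)|\le C_0(C_0n^2)^l,\qquad |U_m^{(l)}(t)|+|V_m^{(l)}(t)|\le C_0t(C_0n)^l .
\]
Leibniz's rule and induction on $j$ give a constant $C_1$, independent of $n$, with
\[
 |(\mathcal T^j\chi)^{(l)}(t)|\le C_0(C_1n^2t)^j\{C_0(n^2+jn)\}^l\qquad(j+l\le n).
\]
The support of $\mathcal T^n\chi$ lies in $[\lambda^n\tau,\infty)$. Hence
\[
 \Bigl|\int\varphi\chi\Bigr|\le C_0(C_1n^2)^n\int_{\lambda^n\tau}^\infty t^n|\varphi(t)|\,\rmd t
 \le C_0(C_1n^2)^nK_{2n+1}(\lambda^n\tau)^{-n}.
\]
By (\ref{eq:Kp}) the right side tends to zero. This contradicts $\re\int\varphi\chi>0$.
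\qed

\subsection{Proof of theorem~\ref{thm:counter}}

\subsubsection{Part (i)}

Choose $q\in(0,1)$ with $2A\log(1/q)=1$. Let $f$ be the density of $\sum_{j\ge0}q^jY_j$, where the $Y_j$ are independent standard exponential variables. This law is known from a model of cell growth \citep{HW1989}. We have
\[
 \varphi(z)=\prod_{j\ge0}(1-iq^jz)^{-1},\qquad (1-it)\varphi(t)-\varphi(qt)=0 .
\]
The second identity is a relation with nodes $(0,1)$ and $(0,q)$. For $t\ge1$,
\[
 -\log|\varphi(t)|\ge\sum_{j\ge0}\{\log t-j\log(1/q)\}_+\ge\frac{\log^2t}{2\log(1/q)}=A\log^2t .
\]

If $|\arg w|\le\pi/4$, then $|1-iw|^2\ge1-\sqrt2|w|+|w|^2$. This is at least $1$ for $|w|\ge\sqrt2$, and at least $e^{-C|w|}$ otherwise. So $\varphi$ is bounded on that sector. On $|\im z|\le1/2$ it is holomorphic and decreases faster than any power of $|z|$. Shifting the contour in the inversion formula shows that $f$ and all its derivatives are $O(e^{-|x|/2})$.

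It remains to check assumption~\ref{as:info}. Let $W(x)\equiv\sup_{|y-x|\le1}\{f(y)+|f''(y)|\}$. Since $f\ge0$, Taylor's formula gives $h|f'(x)|\le f(x)+h^2W(x)/2$ for $0<h\le1$. Where $f(x)>0$, take $h=\sqrt{f(x)/W(x)}$ to get $|g'(x)|\le\sqrt{W(x)}$. So $g$ is Lipschitz and $g'$ decays exponentially. Lemma~\ref{lem:rel} now gives the singularity.

\subsubsection{Part (ii)}

Fix an integer $p>\beta/2$. Let $K(t)\equiv\cos^{2p}(\pi t/2)$ for $|t|\le1$ and $K(t)\equiv0$ otherwise. Then
\begin{equation}
 \cos(\pi t/2)K'(t)+p\pi\sin(\pi t/2)K(t)=0\qquad(t\in\real).
 \label{eq:window}
\end{equation}
Integrating by parts twice and using induction on $p$, we see that $K$ is the Fourier transform of
\[
 k(x)\equiv\frac{C_p\sin x}{x\prod_{l=1}^p(l^2\pi^2-x^2)},\qquad C_p>0 .
\]
The function $k$ is positive for $|x|<(p+1)\pi$, and $k$ and $k'$ are $O(|x|^{-2p-1})$. We remove its sign changes by averaging over scales. For $\lambda>1$ put $r\equiv\lambda^{1-\beta}$ and
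\[
 f(x)\equiv(1-r)\sum_{j\ge0}\lambda^{-j\beta}k(\lambda^{-j}x),
 \qquad\text{so that}\qquad
 \varphi(t)=(1-r)\sum_{j\ge0}r^jK(\lambda^jt).
\]
Then $f$ is even and has integral one. It is entire, because $\varphi$ vanishes outside $[-1,1]$. It is positive on $[-\pi,\pi]$.

For $x>0$ we have $x^\beta f(x)=(1-r)\sum_j\tilde k(\lambda^{-j}x)$, where $\tilde k(v)\equiv v^\beta k(v)$. As a function of $\log v$, $\tilde k$ is continuous and decays exponentially at both ends. So, as $\lambda\downarrow1$, the Riemann sums converge uniformly in $x>0$:
\[
 (\log\lambda)\sum_{j\ge0}\tilde k(\lambda^{-j}x)\longrightarrow\int_0^xv^{\beta-1}k(v)\,\rmd v .
\]
On $(p\pi,\infty)$ the integrand is $\sin(v-p\pi)$ times a positive decreasing function. Its integral over $(p\pi,x)$ is therefore nonnegative. So for $x\ge\pi$ the limit is at least $\int_0^\pi v^{\beta-1}k(v)\,\rmd v>0$. Fixing $\lambda$ close to one, we obtain $c\le(1+|x|)^\beta f(x)\le C$.

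Since $\beta<2p$, the differentiated series gives $|f'(x)|\le C(1+|x|)^{-\beta-1}$. Hence assumption~\ref{as:info} holds.

Finally, $\varphi(t)-r\varphi(\lambda t)=(1-r)K(t)$. Substitute this into (\ref{eq:window}) and multiply by $2t$. The result is
\[
 \sum_{\pm}e^{\pm i\pi t/2}\Bigl(t\frac{\rmd}{\rmd t}\mp ip\pi t\Bigr)\{\varphi(t)-r\varphi(\lambda t)\}=0 .
\]
This is a relation with the four nodes $(\pm\pi/2,1)$ and $(\pm\pi/2,\lambda)$, so lemma~\ref{lem:rel} applies.
\qed

\section{Conclusion}
\label{sec:conclusion}

Under assumption~\ref{as:info} and either assumption~\ref{as:strip} or assumption~\ref{as:sector}, a finite location-scale mixture has nonsingular information at every parameter with distinct components and positive weights. Under the tail condition of \citet{T2006}, his estimator is then efficient as well as consistent. Theorem~\ref{thm:counter} shows that infinite differentiability of $f$, or even analyticity, does not by itself guarantee nonsingularity.

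The decay rate is sharp only for distinct scales. When scales coincide, we do not know whether $\exp(-t^\gamma)$ in assumption~\ref{as:strip} can be replaced by the rate in theorem~\ref{thm:distinct}. Our conditions also leave out asymmetric densities with a slowly decaying characteristic function, such as the gamma and the lognormal. By theorem~\ref{thm:counter}(i), a holomorphic extension alone cannot settle those cases. Finally, theorem~\ref{thm:eff} requires the correct number of components, since with too many components the information matrix is singular for every $f$.

\begin{thebibliography}{99}

\bibitem[Bourouihiya(2019)]{B2019}
Bourouihiya, A. (2019). On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity. arXiv:1910.12289.

\bibitem[Chen(1995)]{C1995}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 221--233.

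\bibitem[Chen et~al.(2008)]{CTZ2008}
Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. \emph{Statist. Sinica} 18, 443--465.

\bibitem[Dubickas and Xu(2008)]{DX2008}
Dubickas, A. and Xu, Z. (2008). Refinement equations and spline functions. arXiv:0804.2203.

\bibitem[Hall and Wake(1989)]{HW1989}
Hall, A.~J. and Wake, G.~C. (1989). A functional differential equation arising in modelling of cell growth. \emph{J. Austral. Math. Soc. Ser. B} 30, 424--435.

\bibitem[Hathaway(1985)]{H1985}
Hathaway, R.~J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Ann. Statist.} 13, 795--800.

\bibitem[Ho and Nguyen(2015)]{HN2015}
Ho, N. and Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

\bibitem[Holzmann et~al.(2006)]{HMG2006}
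Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. \emph{Scand. J. Statist.} 33, 753--763.

\bibitem[Kato and McLeod(1971)]{KM1971}
Kato, T. and McLeod, J.~B. (1971). The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. \emph{Bull. Amer. Math. Soc.} 77, 891--937.

\bibitem[Konyagin(1997)]{K1997}
Konyagin, S.~V. (1997). Recurrence of the integral of an odd conditionally periodic function. \emph{Math. Notes} 61.

\bibitem[Moshchevitin(1998)]{M1998}
Moshchevitin, N.~G. (1998). Recurrence of the integral of a smooth conditionally periodic function. \emph{Math. Notes} 63.

\bibitem[Nguyen and Wei(2026)]{NW2026}
Nguyen, X. and Wei, Y. (2026). Optimal transport based theory for latent structured models. arXiv:2601.11465.

\bibitem[Redner and Walker(1984)]{RW1984}
Redner, R.~A. and Walker, H.~F. (1984). Mixture densities, maximum likelihood and the EM algorithm. \emph{SIAM Rev.} 26, 195--239.

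\bibitem[Tanaka(2006)]{T2006}
Tanaka, K. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the ratios of the scale parameters are exponentially small. arXiv preprint, September 2006.

\bibitem[Tanaka(2009)]{T2009}
Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. \emph{Scand. J. Statist.} 36, 171--184. arXiv:0710.2183.

\bibitem[Tanaka and Takemura(2006)]{TT2006}
Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. \emph{Bernoulli} 12, 1003--1017.

\bibitem[Teicher(1963)]{T1963}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.

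\bibitem[van~der Vaart(1998)]{V1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yakowitz and Spragins(1968)]{YS1968}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.

\end{thebibliography}

\end{document}
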